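\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Geometrically $L^p$-optimal lines of vertices of\\ a regular polygon need not be symmetric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A line is $L^p$-optimal for a polygon if it minimizes the sum of the $p$-th powers of its euclidean distances to the vertices. As $p$ runs through $(1,2)$, the optimal lines of an equilateral triangle jump at $p=4/3$ from parallels of the sides to the symmetry axes. We show that this description extends to no other regular polygon with an odd number $n$ of vertices. For every odd $n\geq5$ there is an open interval of exponents in $(1,4/3)$ for which no optimal line is parallel to a side or to an axis.

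For sufficiently large odd $n$ we describe the optimal lines for all $1<p<2$. There are $n$ of them, parallel to the sides, for $p\leq\alpha_n$, and they are the $n$ axes for $p\geq\beta_n$. In between there are exactly $2n$ optimal lines, which turn continuously and monotonically. Here $\beta_n-1\sim\log2/\log n$ and $\beta_n-\alpha_n\sim\log2\,\log\log n/\log^2n$.
\end{abstract}

\section{Introduction}
Let $d_1,\ldots,d_n$ be the euclidean distances from $n$ given points of the plane to a line. The line is called \emph{$L^p$-optimal}, or \emph{optimal}, if $\sum d_j^p$ is as small as possible. This sum is convex under translations of the line but not under rotations. Hence an optimal line need not inherit any symmetry of the point set.

\subsection{Motivation for regular polygons}
P\"uttmann \cite{P} asked how optimal lines move when $p$ varies, and answered the question for the vertices of an equilateral triangle. For each $p$, some optimal line is a symmetry axis or is parallel to a side. Other directions occur only at the isolated exponents $4/3$ and $2$. Regular simplices and regular polygons with an even number of vertices also have symmetric minimizers (subsection \ref{sec:known}). This suggests that a regular polygon always has an optimal line that is invariant under one of its reflections. We show that the triangle is the only odd regular polygon for which this is true.

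\subsection{Formulation of the problem}
Throughout, $n\geq5$ is odd, $1<p<2$, and
$$h:=\pi/n,\qquad \e:=p-1,\qquad S:=\sin(h/2),\qquad T:=\tan(h/2).$$
The vertices are $(\cos2jh,\sin2jh)$ for $0\leq j<n$. We call a line \emph{oblique} if it is parallel neither to a side nor to an axis. Such a line has $2n$ different images under the symmetry group.

Sums over $m$ run over $m=1,3,\ldots,n-2$. Let $\beta_n$ be the smallest $p>1$ with
\begin{equation}\label{eq:beta}
\sum_m\sin^p(mh)\left((p-1)\cot^2\frac{mh}2-1\right)=0 .
\end{equation}
For $n=3$ this equation gives the exponent $4/3$ of \cite{P}.

Theorem \ref{thm:all} provides, for every odd $n\geq5$, an interval of exponents on which all optimal lines are oblique. Theorem \ref{thm:large} describes the optimal lines on the whole range $1<p<2$ if $n$ is odd and sufficiently large. We do not compute how large $n$ has to be, and we do not treat $p>2$.

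\subsection{Sketch of the solution}
Section \ref{sec:prop} confines the optimal lines to a small region. In section \ref{sec:red} we describe a line by its two intersections with the circumcircle. In these coordinates the function to be minimized satisfies a hyperbolic differential equation. It is therefore controlled by its values on the lines through one vertex, which are explicit.

In subsection \ref{sec:sym} we deduce that the axes cease to be local minima before the parallels of the sides become optimal. For large $n$ we show in subsections \ref{sec:eq}--\ref{sec:dep} that, in the relevant range of $p$, every oblique critical point is a local minimum and turns towards an axis as $p$ grows.

\subsection{Known results}\label{sec:known}
General facts on optimal lines, including the cases $p=1,2,\infty$, are collected in \cite{P2}. The closest earlier result is that of \cite{P}. The optimal lines of the equilateral triangle are parallel to the sides for $p<4/3$ and for $p>2$, they are the axes for $4/3<p<2$, and they form one-dimensional families for $p=4/3$ and $p=2$.

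By duality, finding optimal hyperplanes for a regular simplex amounts to maximizing $\|u\|_q/\|u\|_2$ over vectors with zero sum, where $1/p+1/q=1$. Zhang \cite{Z} determined this maximum, confirming a conjecture of Holevo and Utkin \cite{HU}. It is attained at a vector corresponding to a mirror hyperplane or to a hyperplane parallel to a facet.

Stolarsky \cite{St} showed that, for $0<p<2$, the sum of the $p$-th powers of the distances from a point of the circumcircle to the vertices of a regular polygon is minimal exactly at the vertices; see \cite{NR} for other exponents. Doubling all angles shows that, for $1<p<2$, the best lines \emph{through the center} are those containing a vertex. If the number of vertices is even, then central symmetry and strict convexity force optimal lines through the center, which settles that case. For odd $n$ the distance from the center is a second unknown.

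Our differential equation is a form of the classical Euler--Poisson--Darboux equation \cite{D}. The integral representation of $|e|^p$ in Lemma \ref{lem:center} is standard as well. The proofs below do not depend on the results just cited.

\section{Properties of optimal lines for $1<p<2$}\label{sec:prop}
Let $\ell(\theta,c)$ be the line $\{q:\langle q,(\sin\theta,\cos\theta)\rangle=c\}$. We minimize
$$F(\theta,c):=\sum_{j=0}^{n-1}|e_j|^p,\qquad e_j:=\sin(2jh+\theta)-c .$$
Up to symmetry, $0\leq\theta\leq h/2$. The line is parallel to an axis for $\theta=0$, parallel to a side for $\theta=h/2$, and oblique otherwise.

By strict convexity $F(\theta,\cdot)$ has a unique minimizer $c(\theta)$, which is continuous in $\theta$ and $p$. The function $f(\theta):=F(\theta,c(\theta))$ is $C^1$, with $f'(\theta)=F_\theta(\theta,c(\theta))$. Since $F(-\theta,-c)=F(\theta,c)$, the axis $\ell(0,0)$ is a critical point of $F$, and
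$$f(0)=F_0:=F(0,0)=\sum_{j=1}^{n-1}\sin^p(jh)=2\sum_m\sin^p(mh).$$

\begin{lemma}\label{lem:center}
If $0<\theta\leq h/2$, then $F_c(\theta,0)<0$ and
$$F(\theta,0)-F_0\geq\frac{\theta}{200}\,|F_c(\theta,0)|.$$
\end{lemma}
\begin{proof}
Let $P$ be the polynomial with $P(\sin u)=\sin nu$, and put $s:=\sin n\theta$. The numbers $\sin(2jh+\theta)$ are the roots of $P-s$. Moreover $P(it)=i\sigma(t)$ with $\sigma(t):=\sinh(n\operatorname{arsinh}t)$. By scaling, $|e|^p=C_p\int_0^\infty\log(1+e^2/t^2)\,t^\e dt$ for some $C_p>0$. Summation over the roots gives
$$F(\theta,0)-F_0=C_p\int_0^\infty\log\Big(1+\frac{s^2}{\sigma^2}\Big)t^\e dt,\qquad
F_c(\theta,0)=-C_p\int_0^\infty\frac{2s\sigma'}{s^2+\sigma^2}\,t^\e dt .$$
Put $I:=\int_0^{1/n}t^\e(s^2+\sigma^2)^{-1}dt$. The first integral is at least $s^2I$.

For $t\leq1/n$ we have $\sigma\leq\sinh1$ and $\sigma'\leq2n$. In particular $I\geq n^{-p}/5$. For $t\geq1/n$ we have $\sigma\geq nt+n(n^2-1)t^3/6\geq\max\{1,(nt)^3/7\}$. Since $\sigma'\leq n\sqrt{1+\sigma^2}$, this gives $\sigma'/\sigma^2\leq10n(nt)^{-3}$. Hence
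$$|F_c(\theta,0)|\leq2sC_p(2nI+10n^{1-p})\leq104\,nsC_pI .$$
The claim follows from $s\geq2n\theta/\pi$.
\end{proof}

\begin{cor}\label{cor:c}
Let $0<\theta\leq h/2$. Then $0<c(\theta)<\sin\theta$. If $\ell(\theta,c(\theta))$ is optimal, then $c(\theta)\geq\theta/200$.
\end{cor}
\begin{proof}
For $c=\sin\theta$ we have $e_0=0$, and the vertices at the angles $\pi\mp mh$ have the signed distances
\begin{equation}\label{eq:pencil}
\pm\cos\theta\,\sin(mh)\Big(1\mp\cot\frac{mh}2\tan\theta\Big).
\end{equation}
In each pair the negative number has the larger modulus. So $F_c(\theta,\sin\theta)>0>F_c(\theta,0)$. If $0\leq c<\theta/200$, then convexity and Lemma \ref{lem:center} give $F(\theta,c)\geq F(\theta,0)+cF_c(\theta,0)>F_0$.
\end{proof}

\section{Reduction}\label{sec:red}
Write $c=\sin\gamma$, $a:=\theta-\gamma$ and $b:=h-\theta-\gamma$. The line meets the circumcircle at the angles $-a$ and $\pi-h+b$, and
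\begin{equation}\label{eq:product}
e_j=2\sin\Big(jh+\frac a2\Big)\cos\Big(jh+\frac{h-b}2\Big).
\end{equation}
For $a,b\in[0,h]$ we define $x,y,z\in[0,1]$ by
$$T(1-x)=\tan\frac{h-a}2,\qquad T(1-y)=\tan\frac{h-b}2,\qquad z:=1-y .$$
From now on $F$ is regarded as a function on the square $[0,1]^2$, on which $|\gamma|\leq h/2$. It is real analytic in the interior. It is symmetric in $x$ and $y$, because $F(h-\theta,c)=F(\theta,c)$. The axis is the corner $(0,1)$. By Corollary \ref{cor:c}, the lines $\ell(\theta,c(\theta))$ with $0<\theta\leq h/2$ satisfy $0<x\leq y<1$, with $x=y$ only for $\theta=h/2$.

For a level $L\geq0$, to be chosen later, we put
$$N:=\sin^ph,\qquad W:=\frac{F-L}{N\cos^p\gamma},\qquad w(y):=W(0,y),\qquad K:=\frac{p^2S^2L}N .$$

\begin{lemma}\label{lem:pde}
The function $W$ satisfies
\begin{equation}\label{eq:k}
W_{xy}=k:=\frac{K\cos^{2-p}\gamma+p(p+1)S^2W}{(1-S^2xy)^2}.
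\end{equation}
Consequently,
\begin{equation}\label{eq:goursat}
W(x,y)=w(x)+w(y)-w(0)+\int_0^x\!\!\int_0^yk
\end{equation}
and
\begin{equation}\label{eq:axis}
-w'(0)=\int_0^1k(0,t)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:product}), each summand of $F/\cos^p\gamma$ has the form $G=|2\sin A\cos B/\cos\gamma|^p$ with $\gamma=B-A$. Where $G\neq0$ we have
$$(\log G)_A=\frac{p\cos B}{\sin A\cos\gamma},\quad(\log G)_B=\frac{-p\sin A}{\cos B\cos\gamma},\quad(\log G)_{AB}=\frac{-p}{\cos^2\gamma}.$$
Thus $4\cos^2\gamma\,G_{ab}=p(p+1)G$, and by continuity this holds everywhere. Furthermore,
$$4\cos^2\gamma\,(\cos^{-p}\gamma)_{ab}=p(p+1)\cos^{-p}\gamma-p^2\cos^{2-p}\gamma .$$
With $u=(h-a)/2$ and $v=(h-b)/2$ we have $da/dx=2T\cos^2u$, $db/dy=2T\cos^2v$ and
$$\cos\gamma=\cos(u+v-h/2)=\frac{\cos u\cos v}{\cos(h/2)}\,(1-S^2xy).$$
This proves (\ref{eq:k}), and integration gives (\ref{eq:goursat}). Both $F$ and $\cos\gamma$ are stationary at the axis. Hence $W_x(0,1)=0$, which is (\ref{eq:axis}).
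\end{proof}

It remains to compute $w$. Put
\begin{gather*}
\omega_m:=\sin^p(mh)/N\leq m^p,\qquad t_m:=T\cot(mh/2)\leq1/m,\\
R(t):=(1+t)^p+(1-t)^p-2-p\e t^2,\qquad Q(t):=1+\tfrac p2t^2-(1+t^2)^{p/2}.
\end{gather*}
For $x=0$ we have $\gamma=\theta$ and $\tan\theta=Tz$. So (\ref{eq:pencil}) yields
\begin{equation}\label{eq:w}
w(y)=\frac{F_0-L}N+\lambda z^2+R(z)+U(z),
\end{equation}
where
$$\lambda:=p\e\sum_m\omega_mt_m^2-\frac{pT^2L}{2N},\qquad U(z):=\sum_{m\geq3}\omega_mR(t_mz)+\frac LNQ(Tz).$$
With $\rho:=R'(1)=p(2^\e-2\e)$, the left side of (\ref{eq:axis}) equals $2\lambda+\rho+U'(1)$.

We write $\lambda_0$ for the value of $\lambda$ when $L=F_0$. It is a positive multiple of the left side of (\ref{eq:beta}), so it is negative for $1<p<\beta_n$. Since $R$ and $U$ vanish to fourth order at $0$, equation (\ref{eq:w}) has the following consequence.

\begin{cor}\label{cor:axis}
If $\lambda_0<0$, in particular if $1<p<\beta_n$, then the axes are not optimal.
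\end{cor}

\begin{lemma}\label{lem:R}
The Taylor series of $R$ has nonnegative coefficients, $tR'(t)\leq4.2R(t)$ for $0\leq t\leq1/3$, and $Q(t)\leq t^4/8$. On $(0,1]$ the function $U'(z)/z$ is increasing, and $z^{4.2}U(1)\leq U(z)\leq U(1)$. If $p\leq5/4$, then
$$\sum_{m\geq3}\omega_mR(t_m)\leq0.013\,\e .$$
\end{lemma}
\begin{proof}
We have $R(t)=\sum_{i\geq2}c_it^{2i}$ with $c_i=2\binom p{2i}>0$. Here $c_2\leq\e/6$, and $c_i\leq0.4c_2$ for $i\geq3$. For $0\leq t\leq1/3$ it follows that $R(t)\leq0.175\,\e t^4$ and
$$tR'(t)-4R(t)\leq\frac{0.8c_2t^6}{(1-t^2)^2}\leq0.2R(t).$$
The last claim now follows from $3^{-11/4}+5^{-11/4}+\cdots<0.074$.

By Taylor's formula, $Q(t)/t^4=\frac{p(2-p)}4\int_0^1(1-u)(1+ut^2)^{p/2-2}du$. This is positive, decreasing and at most $1/8$. Also $Q'(t)/t=p-p(1+t^2)^{p/2-1}$ is positive and increasing. So the claims on $U$ hold for each of its summands.
\end{proof}

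\section{Global minimum on the square}
\subsection{The symmetric candidates}\label{sec:sym}
\begin{lemma}\label{lem:beta}
If $n\geq7$, then $\beta_n<5/4$.
\end{lemma}
\begin{proof}
We show that $\lambda_0>0$ at $p=5/4$. For $n=7$ the three terms of (\ref{eq:beta}) exceed $1.33$, $-0.59$ and $-0.70$, respectively.

Let $n\geq9$. We use (\ref{eq:axis}) with $L=0$. Then $w\geq F_0/N$ and $2\lambda=2\lambda_0+pT^2F_0/N$, so Lemma \ref{lem:R} gives
$$2\lambda_0\geq p\,\frac{T^2F_0}N\Big((p+1)\cos^2\frac h2-1\Big)-\rho-4.2\cdot0.013\,\e .$$
Since $\sum_{j=1}^{n-1}\sin jh=1/T$, H\"older's inequality gives $F_0\geq T^{-p}(n-1)^{-1/4}$. With $T\sin h=2S^2$ and $2S^2(n-1)<1/2$ we obtain $T^2F_0/N\geq2^{-3/4}$. The bracket exceeds $1.18$. Hence $2\lambda_0>0.877-0.862-0.014>0$.
\end{proof}

\begin{lemma}\label{lem:par}
If $n\geq7$ and $p=\beta_n$, then no parallel of a side is optimal.
\end{lemma}
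\begin{proof}
Choose $L=F_0$. Then $\lambda=0$, $w=R+U$ and $\e<1/4$.

We first bound $U$ and $K$. We have
$$\omega_mt_m^2\leq\omega_mt_m^p=\Big(\frac{\cos^2(mh/2)}{\cos^2(h/2)}\Big)^p\leq\frac{\cos^2(mh/2)}{\cos^2(h/2)},\qquad\sum_m\cos^2\frac{mh}2=\frac n4 .$$
The equation $\lambda=0$ says that $T^2F_0/N=2\e\sum_m\omega_mt_m^2$. Lemma \ref{lem:R} therefore gives
$$U(1)\leq\Big(0.013+\frac{nT^2}{16\cos^2(h/2)}\Big)\e\leq0.04\,\e .$$
Moreover $\int_0^1R\leq\rho/20$ and $p(p+1)S^2<0.14$. So (\ref{eq:axis}) implies $\rho\leq K+0.14(\rho/20+0.01)$. As $\rho\geq1/2$, we get $K\geq0.99\rho$, and $K\cos^{2-p}\gamma\geq0.965\rho$ on the square.

Suppose that a point $(x,x)$ is optimal, and let $\mu:=(F_0-F(x,x))/N\geq0$. Then $W(x,x)\leq-\mu$, while $W\geq-2\mu$ on the whole square. Thus $k\geq0.965\rho-\mu$, and (\ref{eq:goursat}) gives
\begin{equation}\label{eq:Psi}
\Psi:=2w(x)-w(0)+0.965\rho x^2\leq0 .
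\end{equation}
We show that $\Psi>0$ instead.

The convex decreasing function $2(1-x)^{4.2}-1$ is positive at $x=0.15$, and its slope there exceeds $-5$. By Lemma \ref{lem:R}, the contribution of $U$ to $\Psi$ is at least $-0.2\e\max\{0,x-0.15\}$. In the contribution of $R$ we insert
$$x^p\geq p6^{-\e}x-\e6^{-p},\qquad(2-x)^p\geq2^p-p2^\e x+p\e2^{\e-2}x^2 .$$
The result is
$$\Psi/\e\geq B-2pAx+(p/\e)Dx^2-0.2\max\{0,x-0.15\},$$
where
\begin{gather*}
A:=\int_{-\log6}^{\log2}e^{\e u}du-2,\qquad B:=2\int_0^{\log2}e^{\e u}du-1-\e-\frac{6^{-\e}}3,\\
D:=0.965(2^\e-2\e)-2\e+\e2^{\e-1}.
\end{gather*}
We estimate these functions on $0\leq\e\leq1/4$ in terms of $d:=1/4-\e$.
\begin{itemize}
\item $A$ is convex, $A(0)<0.485$ and $A(1/4)<0.2011$. So $A\leq0.2011+1.136d$ and $pA\leq0.252+1.22d$.
\item $B$ is concave, since $B''<0.27-0.68$. It exceeds $0.0506$ at both endpoints, so $B>0.0506$.
\item $D$ is convex, $D(1/4)>0.313$ and $D'(1/4)<-2.4$. Since $p/\e\geq5+16d$, we get $(p/\e)D\geq J:=1.565+17d+38d^2$.
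\end{itemize}
Hence $\Psi/\e$ is at least the minimum of
$$0.0506-2(0.252+1.22d)x+Jx^2\quad\text{and}\quad0.0806-2(0.352+1.22d)x+Jx^2 .$$
The inequalities $(0.252+1.22d)^2<0.0506J$ and $(0.352+1.22d)^2<0.0806J$ hold coefficient by coefficient in $d$. So both quadratics are positive, which contradicts (\ref{eq:Psi}).
\end{proof}

\begin{lemma}\label{lem:five}
If $n=5$ and $p=1.27$, then $\lambda_0<0$ and no parallel of a side is optimal.
\end{lemma}
\begin{proof}
The two terms of (\ref{eq:beta}) are $0.793\ldots$ and $-0.804\ldots$, and $F_0=2.8949\ldots$. For $\theta=\pi/10$ and $c=\sin(\pi/10)-d$ we have
$$F=|1-\sin(\pi/10)+d|^p+2|d|^p+2|\sqrt5/2-d|^p .$$
At $d=0.1$ this convex function of $d$ has the value $2.8957\ldots$ and the derivative $0.0038\ldots$. So it exceeds $2.8953$ for all $d\geq0$. By Corollary \ref{cor:c}, $f(h/2)>F_0$.
\end{proof}

\subsection{Equations for critical points}\label{sec:eq}
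In this and the next two subsections $n$ is large. The implied constants are absolute, and $o(1)$ refers to $n\to\infty$.

To study a point of the square we choose $L$, for every $p$, as the value of $F$ at that point. There $\nabla F=N\cos^p\gamma\,\nabla W$ for all $p$. If the point is critical, then the Hessians of $F$ and $W$ differ by the same positive factor, and so do the $p$-derivatives of their gradients.

We have
\begin{equation}\label{eq:angles}
\theta-\gamma=hx(1+O(h^2)),\qquad\theta+\gamma=hz(1+O(h^2)).
\end{equation}
The first derivatives of the $e_j$ are $O(h)$. Hence $F_x$, $F_y$ and $F-L$ are $O(1)$ on the square. Also $n/2\leq F_0\leq n$ and $F_0=1/T+O(\e n)$. Therefore $K\asymp n^\e$, and
\begin{equation}\label{eq:K}
K=\tfrac12n^\e(1+O(\e+h)),\qquad k=K(1+\psi)\ \text{ with }\ \psi,\psi_x,\psi_y=O(h).
\end{equation}
The function $U$ is holomorphic and $O(\e+Kh^2)$ on the disc $|z|<2$. Since $\rho=1+O(\e)$, equation (\ref{eq:axis}) gives
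\begin{equation}\label{eq:lambda}
2\lambda=K-1+O(\e+Kh).
\end{equation}
By (\ref{eq:goursat}) and (\ref{eq:w}), the equation $W_y=0$ reads
\begin{equation}\label{eq:C}
2\lambda z+R'(z)+U'(z)=Kx(1+O(h)).
\end{equation}

\begin{lemma}\label{lem:M}
There is a constant $M\geq3$ such that only the axes are optimal if $n$ is large and $n^\e\geq M$.
\end{lemma}
\begin{proof}
An optimal line with $\theta>0$ satisfies (\ref{eq:C}). Since $R',U'\geq0$, equation (\ref{eq:lambda}) gives $x/z\geq1-O(1/K+h)$. By (\ref{eq:angles}), $c\leq\gamma=O(1/K+h)\,\theta$. For large $M$ and $n$ this contradicts Corollary \ref{cor:c}.
\end{proof}

We now assume $n^\e\leq M$, so that $K\asymp1$ and $\e=o(1)$. By an \emph{oblique critical point} we mean the point $(x,y)$ of a line $\ell(\theta,c(\theta))$ with $0<\theta<h/2$ and $f'(\theta)=0$. It is a critical point of $F$ with $0<x<y<1$, and $x\leq2z$ by (\ref{eq:angles}).

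From (\ref{eq:w}) and (\ref{eq:lambda}) we obtain
\begin{equation}\label{eq:w2}
w''(t)=p\e t^{\e-1}+K-1+O(\e+h)\qquad(0<t\leq1).
\end{equation}
By (\ref{eq:goursat}), $W_x(x,y)=w'(x)+\int_0^yk(x,t)\,dt$, and symmetrically for $W_y$. Thus the equations $W_y(x,y)=W_x(x,y)$ and $W_x(x,y)=W_x(0,1)$ become
\begin{align}
p(y^\e-x^\e)&=(1+O(\e+h))(y-x),\label{eq:A}\\
px^\e-x&=K(z-x)+O(\e x+hz).\label{eq:B}
\end{align}

\begin{lemma}\label{lem:size}
At an oblique critical point there is a number $\xi\sim\e$ with $x<\xi<y$. Moreover,
$$x=o(z^2),\qquad K=1+o(1),\qquad n^\e=2+o(1),\qquad px^\e\sim z .$$
\end{lemma}
\begin{proof}
The mean value theorem and (\ref{eq:A}) give $\xi\in(x,y)$ with $p\e\xi^{\e-1}=1+o(1)$. Since $\e^\e\to1$, this means $\xi\sim\e$. In particular $x\leq2\e$ and $y\geq\e/2$.

By (\ref{eq:B}), $x\leq(Cz)^{1/\e}$ for a constant $C$. Using this bound if $Cz\leq1/2$, and $x\leq2\e$ otherwise, we get $x=o(z^2)$. From $y\geq\e/2$ we get $R'(z)=O(\e z\log(1/\e))=o(z)$. So (\ref{eq:C}) yields $\lambda=o(1)$. The remaining claims follow from (\ref{eq:lambda}), (\ref{eq:K}) and (\ref{eq:B}).
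\end{proof}

Thus $\e\sim\log2/\log n$ at oblique critical points, and $h$ is smaller than any fixed power of $\e$. Put
$$V(X,Y):=\e^{-2}W(\e X,\e Y),\qquad E(X,Y):=X\log X+Y\log Y+XY .$$

\begin{lemma}\label{lem:types}
Every sequence of oblique critical points with $n\to\infty$ has a subsequence of one of the following types.
\begin{itemize}
\item[(I)] $y/\e\to\infty$ and $\e^2z^3/(xy)\to\infty$.
\item[(II)] $(x/\e,y/\e)\to(X_0,Y_0)\in(0,\infty)^2$, where $X_0Y_0<1$ or $X_0=Y_0=1$. The derivatives of $V$ of orders $2$, $3$ and $4$ converge to those of $E$, locally uniformly on $(0,\infty)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $y^\e\to1$, equation (\ref{eq:A}) says that $(x/y)^\e=1-(1+o(1))(y-x)$.

Let $y/\e\to\infty$. Then $x\leq ye^{-y/(2\e)}$, which gives (I) when $z\geq1/4$. When $z<1/4$ we use $x\leq(2z)^{1/\e}\leq64\cdot2^{-1/\e}z^3$ instead.

Let $y/\e$ be bounded. Then $\log(y/x)\sim(y-x)/\e$. So a subsequence has a limit with $0<X_0\leq1\leq Y_0$ and $\log(Y_0/X_0)=Y_0-X_0$. If $X_0<Y_0$, then the logarithmic mean of $X_0$ and $Y_0$ is $1$, and their geometric mean is smaller.

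It remains to prove convergence of the derivatives. The sine in (\ref{eq:product}) has modulus at least a constant times $hx$. So the $i$-th $x$-derivative of the $p$-th power of its modulus is $O(hx^{1-i})$ for $1\leq i\leq3$. The same holds for the cosine and $y$. Hence all derivatives of $\psi$ of order at most $3$ are $O(h\e^{-3})$ where $x,y\asymp\e$. For pure $x$-derivatives this needs only $x\asymp\e$. Now
$$V_{XY}=k,\qquad V_{XX}=w''(\e X)+\int_0^{\e Y}k_x(\e X,t)\,dt .$$
By (\ref{eq:w}) and $\lambda\to0$, the difference $w''(\e X)-p\e^\e X^{\e-1}$ tends to $0$ together with its derivatives. So $V_{XY}\to1$ and $V_{XX}\to1/X$ locally in $C^2$, and likewise $V_{YY}\to1/Y$.
\end{proof}

\subsection{Absence of oblique saddle points}
\begin{lemma}\label{lem:hess}
If $n$ is large and $n^\e\leq M$, then the Hessian of $F$ is positive definite at every oblique critical point.
\end{lemma}
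\begin{proof}
It suffices to prove the claim eventually along sequences of the two types.

\emph{Type} (I). We have $W_{xy}\to1$, and $W_{xx}\sim\e z/x$ by (\ref{eq:w2}) and Lemma \ref{lem:size}. The right side of (\ref{eq:C}) is positive, and $U''\geq U'/z$ by Lemma \ref{lem:R}. Therefore
$$w''(y)=2\lambda+R''(z)+U''(z)\geq R''(z)-R'(z)/z\geq\tfrac23R''(z).$$
The last step uses the power series of $R$. Uniformly for $y\geq\e/2$ we have
$$R''(z)=p\e\big((1+z)^{\e-1}+(1-z)^{\e-1}-2\big)\sim\frac{2\e z^2}{1-z^2}\geq\frac{\e z^2}y .$$
Hence $W_{yy}=w''(y)+O(hx)\geq\e z^2/(2y)$, and $W_{xx}W_{yy}\to\infty$.

\emph{Type} (II). The Hessian of $V$ tends to
$\left(\begin{smallmatrix}1/X_0&1\\1&1/Y_0\end{smallmatrix}\right)$.
This settles the case $X_0Y_0<1$.

Let $X_0=Y_0=1$, and write $X=u-v$, $Y=u+v$. Then $V$ is even in $v$. At $(u,v)=(1,0)$ one computes $E_{uu}=4$, $E_{uvv}=-2$ and $E_{vvvv}=4$. At the critical point we have $v>0$ and $V_v=0$, so Taylor's formula gives
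$$V_{uu}=4+o(1),\quad V_{uv}=(-2+o(1))v,\quad V_{vv}=V_{vv}-\frac{V_v}v=\Big(\frac43+o(1)\Big)v^2 .$$
The determinant is $(4/3+o(1))v^2>0$.
\end{proof}

\subsection{Dependence on $p$}\label{sec:dep}
A dot denotes the partial derivative with respect to $p$. Assume $\e\asymp1/\log n$. Since $|e|^\e\log|e|=O(1/\e)$ for $|e|\leq2$, the functions $\dot F_x$, $\dot F_y$ and $\dot F-\dot L$ are $O(1/\e)$. Also $\dot L=O(n)$. Hence $\dot k-\dot K$ and its first derivatives in $x$ and $y$ are $O(h/\e)$, and $\dot U=O(1)$ on the disc $|z|<2$. Differentiating the definition of $K$ and the identity (\ref{eq:axis}) gives
\begin{equation}\label{eq:dot}
\dot K=K(\log n+O(1)),\qquad2\dot\lambda=\dot K+O(1).
\end{equation}
By Lemma \ref{lem:hess} and the implicit function theorem, an oblique critical point depends smoothly on $p$.

\begin{lemma}\label{lem:mono}
If $n$ is large and $n^\e\leq M$, then $d\theta/dp<0$ at every oblique critical point.
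\end{lemma}
\begin{proof}
Put $g(t):=\partial_p(pt^\e)=t^\e(1+p\log t)$. Since $y\geq\e/2$, we have
$$\dot R'(z)=g(1+z)-g(1-z)+O(z)=O(z\log(1/\e)).$$
From (\ref{eq:goursat}), (\ref{eq:w}), (\ref{eq:dot}) and $x=o(z)$ we obtain
$$\dot W_y=-(1+o(1))\,z\log n<0,\qquad\dot W_y-\dot W_x=g(y)-g(x)+O(y-x).$$
Let $r:=\dot W_x/\dot W_y$ and $\kappa:=(da/dx)/(db/dy)=1+O(h^2(y-x))$. The velocity of the critical point is $-(\operatorname{Hess}W)^{-1}\nabla\dot W$, and $2\theta=h+a-b$. So the claim is equivalent to
\begin{equation}\label{eq:goal}
W_{xx}+\kappa k>r(\kappa W_{yy}+k).
\end{equation}

\emph{Type} (I). From $px^\e\sim z$ we get $g(x)=O(z(1+|\log z|)/\e)$. Moreover $g(y)=O(\log(1/\e))$. Hence $r=O(1/z)$. By (\ref{eq:w2}), $W_{yy}=o(1)$, so the right side of (\ref{eq:goal}) is $O(1/z)$. On the other hand, $zW_{xx}\sim\e z^2/x\to\infty$.

\emph{Type} (II). Here $g'=O(1/\e)$ on $[x,y]$, so $r=1+O(y-x)$. The function $(V-E)_{XX}-(V-E)_{YY}$ vanishes on the diagonal, and its gradient tends to $0$. Thus
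$$W_{xx}-W_{yy}\sim\frac{y-x}{\e X_0Y_0}.$$
The difference of the two sides of (\ref{eq:goal}) is $W_{xx}-W_{yy}+O(y-x)$, which is positive.
\end{proof}

\subsection{The optimal lines}
\begin{theorem}\label{thm:all}
For every odd $n\geq5$ there is a nonempty open interval $I_n\subset(1,4/3)$ such that, for $p\in I_n$, every $L^p$-optimal line of the regular $n$-gon is oblique. One can choose $I_5$ to contain $1.27$, and $I_n$ for $n\geq7$ to have the right endpoint $\beta_n$.
\end{theorem}
\begin{proof}
The conditions $f(h/2)>\min f$ and $\lambda_0<0$ are open in $p$. Both hold for $n=5$ and $p=1.27$ by Lemma \ref{lem:five}. For $n\geq7$ the first holds near $\beta_n<5/4$ by Lemmas \ref{lem:beta} and \ref{lem:par}, and the second holds for $p<\beta_n$. Corollary \ref{cor:axis} completes the proof.
\end{proof}

\begin{theorem}\label{thm:large}
For every sufficiently large odd $n$ there are a number $\alpha_n\in(1,\beta_n)$ and a continuous function $\theta_n:(1,2)\to[0,h/2]$ with the following properties.
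\begin{itemize}
\item The $L^p$-optimal lines of the regular $n$-gon are exactly the images of $\ell(\theta_n(p),c(\theta_n(p)))$ under its symmetry group.
\item The function $\theta_n$ equals $h/2$ on $(1,\alpha_n]$, decreases strictly on $[\alpha_n,\beta_n]$ and vanishes on $[\beta_n,2)$.
\end{itemize}
As $n\to\infty$,
$$\beta_n=1+\frac{\log2}{\log n}+O\Big(\frac1{\log^2n}\Big),\qquad\beta_n-\alpha_n=\frac{\log2\,\log\log n+O(1)}{\log^2n}.$$
\end{theorem}
\begin{proof}
If $n^\e\geq M$, then $\theta=0$ is the only minimizer of $f$, by Lemma \ref{lem:M}. Otherwise every critical point of $f$ in $(0,h/2)$ is a strict local minimum, by Lemma \ref{lem:hess}. So there is at most one. If it exists, it is the only global minimizer, and if not, $f$ is strictly monotone. In all cases the minimizer $\theta_n(p)$ is unique, hence continuous in $p$.

For $p$ near $1$ we have $\theta_n=h/2$, by Corollary \ref{cor:axis} and Lemma \ref{lem:size}. For $p$ near $2$ we have $\theta_n=0$. By Lemma \ref{lem:mono}, $\theta_n'<0$ wherever $0<\theta_n<h/2$. Therefore the set of these exponents is a single interval $(\alpha_n,\beta)$, on which $\theta_n$ falls from $h/2$ to $0$.

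Fix $n$ and let $p\uparrow\beta$. Then $z\to0$, and $x/z\to0$ by (\ref{eq:B}). Dividing (\ref{eq:C}) by $z$ shows that $\lambda_0=0$ at $p=\beta$. At any zero of $\lambda_0$ in $(1,\beta]$, equations (\ref{eq:lambda}) and (\ref{eq:K}) give
$$\e\log n=\log2+O(1/\log n),$$
and then (\ref{eq:dot}) gives $\dot\lambda_0>0$. So there is only one such zero. This proves $\beta=\beta_n$ and the formula for $\beta_n$.

Now let $p\downarrow\alpha_n$. Then $y-x\to0$, so in the limit $x=y\sim\e$ by Lemma \ref{lem:size}. Equation (\ref{eq:B}) gives $K=1+\e\log\e+O(\e)$. By (\ref{eq:K}),
$$\e\log n=\log2+\e\log\e+O(\e)\qquad\text{for }\e=\alpha_n-1 .$$
Subtracting this from the equation for $\beta_n$ gives the last formula.
\end{proof}

\section{Summary}
\subsection{All odd $n\geq5$}
For $p\in I_n$ there are at least $2n$ optimal lines, and none of them is invariant under a nontrivial symmetry of the polygon. Together with the results quoted in subsection \ref{sec:known} this gives a classification. A regular polygon has a reflection-invariant optimal line for every $1<p<2$ if and only if it is a triangle or has an even number of vertices.

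\subsection{Large odd $n$, $1<p\leq\alpha_n$ and $\beta_n\leq p<2$}
There are exactly $n$ optimal lines. They are parallel to the sides in the first range, and they are the axes in the second. In particular, for circumradius $1$ and $1<p<2$, the lower bound
$$\sum_{j=1}^nd_j^p\geq\sum_{j=1}^{n-1}\sin^p\frac{j\pi}n$$
holds for all lines if and only if $p\geq\beta_n$.

\subsection{Large odd $n$, $\alpha_n<p<\beta_n$}
There are exactly $2n$ optimal lines. Each oblique direction is optimal for exactly one $p$ in this range. So the directions that are all optimal at the single exponent $4/3$ for the triangle are here spread over an interval of exponents. It remains open whether the description in Theorem \ref{thm:large} holds for every odd $n\geq5$.

\end{document}
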